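# Tight Bounds on the Size of Globally Complete Inference Rules for Probabilistic Deduction over Propositional Events

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how large inference rules must be to deduce the tightest bounds from all probabilistic knowledge-bases over propositional events, under any given taxonomic knowledge with $N\ge 3$ possible worlds. If provisional results are intervals for conditional probabilities, then exactly $N-1$ premises are necessary and sufficient. We then let a provisional result be any condition on the probabilities of $t\ge2$ events. We also admit $j$ auxiliary basic events, described by conservative formulas that may be tailored to the problem and that every rule may consult. Rules with $k\ge2$ premises can now be globally complete if $kt2^j\ge 12N$. If $kt2^j\le N/3000$, then some consistent knowledge-base entails the interval $[0,0]$ where every derivation yields only $[0,1]$. Finally, with $\log_2N+O(1)$ tailored auxiliary events, a fixed system of two-premise rules is globally complete, even if the auxiliary formulas count as premises.

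## 1 INTRODUCTION

Uncertain knowledge is often given by intervals for conditional probabilities, together with taxonomic knowledge that excludes some combinations of events. The task of probabilistic deduction is to find the tightest entailed interval for a further conditional probability.

The global approach to this task solves a linear program with one variable for each possible world (see, for example, [14]). The local approach repeatedly applies small inference rules (see, for example, [1], [6], and [11]), and thus explains its results. It is known to be globally complete in special cases ([6], [13]). Haddawy and Frisch [7] asked whether their rules can be extended to a complete system.

Lukasiewicz ([11], [12]) worked out locally complete rules for conjunctive events under taxonomic knowledge. He also proved that no system with a bounded number of premises is globally complete in this language, since its formulas cannot keep the necessary provisional results. He noted that propositional events remove his counterexample. Still, he suspected that the semantics of probability conflicts with modular deduction.

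Two other results bear on this question. Fagin, Halpern, and Megiddo [5] give a complete axiom system, which uses linear inequalities of unbounded length. Ibeling, Icard, Mierzewski, and Mossé [9] show that the logic of purely comparative probability has no axiomatization by finitely many schemes.

Our motivating idea is to find out what it costs to keep provisional results. There are three natural resources: more premises in a rule, longer statements, and new basic events. We determine how they can be traded against each other for every taxonomic knowledge-base with $N\ge3$ worlds, where the probabilistic knowledge ranges over propositional events.

Our first contribution concerns rules on the usual probabilistic formulas. A globally complete system needs exactly $N-1$ premises. With one premise less, the deduced bounds need not even converge to the tightest ones. For rules with a bounded number of premises, this answers the question of [7] negatively.

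Our second and main contribution is a product law. Let rules have $k\ge2$ premises, let statements be arbitrary conditions on $t\ge2$ probabilities, and let $j$ auxiliary basic events be described by conservative formulas that all rules may consult. Then the threshold for global completeness is
$$k\cdot t\cdot 2^j=\Theta(N).$$
Below a constant fraction of $N$, a point value can be entailed while only $[0,1]$ is deducible. This holds for all sound rules, for derivations of any finite length, and for auxiliary knowledge that is chosen after seeing the problem.

Our third contribution is a fixed system of two-premise rules that is globally complete with $\log_2N+O(1)$ tailored auxiliary events. By the product law, this number is optimal up to an additive constant.

Section 2 provides the technical background, and Section 3 gives an example. Sections 4 to 6 present the three contributions. We discuss their scope in Section 7 and conclude in Section 8.

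## 2 TECHNICAL PRELIMINARIES

We use the framework of [11]. *Events* are propositional formulas over a finite set $\mathcal B$ of basic events. An interpretation $Pr$ is a probability distribution on the atomic events. It satisfies the *taxonomic formula* $G\to H$ iff $Pr(G)=Pr(GH)$. It satisfies the *probabilistic formula* $(H|G)[u_1,u_2]$, where $u_1,u_2\in[0,1]$, iff
$$u_1\,Pr(G)\le Pr(GH)\le u_2\,Pr(G).$$

A knowledge-base $KB=TKB\cup PKB$ consists of a finite set $TKB$ of taxonomic formulas and a finite set $PKB$ of probabilistic formulas. It is *consistent* iff each of its conditioning events $G$ has positive probability in some model. The *tight answer* to the query $(F|E)$ is the range $[z_1,z_2]$ of $Pr(EF)/Pr(E)$ over all models with $Pr(E)>0$. This is a closed interval. If there is no such model, the tight answer is $[1,0]$.

A *world* is an atomic event that has positive probability in some model of $TKB$. Let $W$ be the set of worlds, and let $N=|W|$. For example, $TKB=\emptyset$ gives $N=2^{|\mathcal B|}$. We identify events with subsets of $W$, and models of $TKB$ with probability vectors $x\in\mathbb R^W$. We write $1_G$ for the indicator vector of $G$.

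The *bound vectors* of $(H|G)[u_1,u_2]$ are $1_{GH}-u_11_G$ and $u_21_G-1_{GH}$. The formula holds in $x$ iff $a\cdot x\ge0$ for both bound vectors $a$. For disjoint events $A,B$ and $\alpha,\beta\ge0$, the *comparison* $\alpha A\succeq\beta B$ means $\alpha Pr(A)\ge\beta Pr(B)$. It is the probabilistic formula $(A|A\vee B)[\beta/(\alpha+\beta),1]$, or a tautology if $\alpha=\beta=0$. Conversely, $(H|G)[u_1,u_2]$ is the conjunction of two comparisons between $GH$ and $G\overline H$, one in each direction.

**Lemma 2.1** *If $v\cdot x\ge0$ for all models $x$ of $KB$, then $v$ is a positive combination of linearly independent vectors, each of which is a bound vector of $PKB$ or a vector $1_w$ with $w\in W$.*

**Proof.** The nonzero vectors that have a nonnegative product with all these bound vectors and all $1_w$ are the positive multiples of the models. The claim follows from Farkas' lemma and Carathéodory's theorem [15]. □

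We now define derivations. To cover all systems of inference rules at once, we admit every sound step.

A *plain $k$-derivation* is a finite sequence of probabilistic formulas over $\mathcal B$. Each of them belongs to $PKB$ or is a logical consequence of $TKB$ and at most $k$ earlier ones. As in [11], the taxonomic formulas are not counted.

A *$t$-statement* consists of events $E_1,\dots,E_t$ and an arbitrary set $S\subseteq\mathbb R^t$. It holds in $Pr$ iff $(Pr(E_1),\dots,Pr(E_t))\in S$. Probabilistic formulas are 2-statements. Every Boolean combination of polynomial inequalities in $t$ probabilities is a $t$-statement.

An *auxiliary knowledge-base* $AKB$ is a finite set of taxonomic and probabilistic formulas over $\mathcal B$ and some new basic events. It must be *conservative*, that is, every model of $TKB$ must extend to a model of $AKB$.

A *$(k,t,j)$-derivation* consists of an auxiliary knowledge-base $AKB$ with $j$ new basic events and a finite sequence of $t$-statements over the extended set of basic events. Each statement belongs to $PKB$ or is a logical consequence of $TKB\cup AKB$ and at most $k$ earlier ones. Since $AKB$ is conservative, every derived formula over $\mathcal B$ is a logical consequence of $KB$.

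A class of derivations is *globally complete for* $TKB$ iff, for every $PKB$ and every query $(F|E)$ with tight answer $[z_1,z_2]$, some derivation in the class ends with $(F|E)[z_1,z_2]$.

## 3 EXAMPLE

The counterexample in [11] has $n$ pairwise disjoint events, each of probability at least $1/n$. Disjunctions make it harmless, since the lower bounds can be added one at a time. We now let the events overlap in a common core.

Let $B_1,B_2,B_3$ be three symptoms, any two of which imply the third. Assume that each occurs in at least 40% of all patients. Then
$$1.2\le Pr(B_1)+Pr(B_2)+Pr(B_3)\le1+2\,Pr(B_1B_2B_3),$$
and thus at least 10% of all patients have all three symptoms. However, as Section 4 shows, plain 2-derivations yield no positive lower bound.

Each of our three resources repairs this example. We may use a rule with three premises. We may keep the provisional result $Pr(B_1)+Pr(B_2)\ge0.8$, which is a 2-statement. Or we may introduce an independent fair coin $D$ and express this result by the probabilistic formula $(B_1D\vee B_2\overline D\,|\,\top)[0.4,1]$.

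## 4 THE EXACT NUMBER OF PREMISES

We first consider plain derivations.

**Theorem 4.1** *Let $TKB$ have $N\ge3$ worlds.*

*a) Plain $(N-1)$-derivations are globally complete for $TKB$.*

*b) There are a consistent $KB$ with $N-1$ unconditional probabilistic formulas and a query with a positive tight lower bound for which plain $(N-2)$-derivations yield only the lower bound $0$.*

**Proof.** a) Assume first that $KB$ is satisfiable, and let $v$ be a bound vector of the tight answer to $(F|E)$. Some model $x$ has $v\cdot x=0$, since either the bound is attained or all models have $Pr(E)=0$. All vectors in the representation of Lemma 2.1 are then orthogonal to $x$, so there are at most $N-1$ of them. Hence, each of the two bounds follows in one step, and a two-premise step combines them.

If $KB$ is unsatisfiable, it suffices to derive one or two formulas without a common model. Apply Lemma 2.1 to $v=-1_W$. If at most $N-1$ bound vectors occur, then $(\bot|\top)[1,1]$ follows in one step. Otherwise, $-1_W=\sum_{i=1}^N\lambda_ia_i$, where all $\lambda_i>0$ and the bound vectors $a_i$ form a basis.

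For each $i$, the other $N-1$ bounds imply $a_i\cdot x\le0$. This inequality and the equation $a_i\cdot x=0$ are probabilistic formulas, so we can derive all $N$ equations. The equations other than the $i$-th have at most one model $x^i$. If they have none, we are done. Otherwise, $x^1\ne x^2$, since no model is orthogonal to a basis. For a world $w$ with $x^1_w\ne x^2_w$, we derive the contradictory formulas $(w|\top)[x^1_w,x^1_w]$ and $(w|\top)[x^2_w,x^2_w]$.

b) Let $n=N-1$, $W=\{c,w_1,\dots,w_n\}$, and $u=2/(2n-1)$. Let $PKB$ consist of the formulas
$$F_i=(c\vee w_i|\top)[u,1]\qquad(1\le i\le n).$$
Adding them gives $1+(n-1)Pr(c)\ge nu>1$. Thus, the query $(c|\top)$ has a positive tight lower bound.

We claim that every probabilistic formula that follows from at most $n-1$ of the $F_i$ already follows from one of them. Let $\alpha A\succeq\beta B$ be one of its two comparisons, and assume that it is not a tautology. Then $\beta>0$, and there is some $b\in B$. The vector $u1_c+(1-u)1_b$ is a model of $KB$. Hence, $c\in A$ and $\alpha u\ge\beta(1-u)$.

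Since $(n-1)u<1$, any $n-1$ of the $F_i$ have a model that vanishes at $c$ and nowhere else. This excludes $A=\{c\}$. So $A$ contains $c$ and some $w_i$. Now $F_i$ gives $Pr(A)\ge u$ and $Pr(B)\le1-u$, which implies the comparison. The opposite comparison must be a tautology, because $c\notin B$. This proves the claim.

By induction, every formula in a plain $(n-1)$-derivation follows from a single $F_i$. Each $F_i$ has a model with $Pr(c)=0$. □

Part b) carries over to the conjunctive knowledge-bases of [11]. Take basic events $B_1,\dots,B_n$, the taxonomic formulas $B_hB_i\to B_1\cdots B_n$ for $h\ne i$, and the formulas $(B_i|\top)[u,1]$. They entail a positive lower bound for $B_1\cdots B_n$. A derivation remains valid if we also exclude the world in which all $B_i$ are false, and this gives the knowledge-base above. Hence, $n$ premises are needed even if provisional results may use all propositional events.

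## 5 THE PRODUCT LAW

The example of Section 3 shows that this argument breaks down for slightly richer provisional results. The next theorem covers all three resources together.

**Theorem 5.1** *Let $TKB$ have $N$ worlds, and let $k,t\ge2$ and $j\ge0$.*

*a) If $kt2^j\ge12N$, then $(k,t,j)$-derivations are globally complete for $TKB$.*

*b) If $kt2^j\le N/3000$, then there are a consistent $KB$ with $N-2$ probabilistic formulas with rational bounds and a query with the tight answer $[0,0]$ for which $(k,t,j)$-derivations yield only $[0,1]$.*

**Proof of a).** Let $v$ be a bound vector of the tight answer. By Lemma 2.1, a positive multiple of $v$ is pointwise at least $\sum_i\lambda_ia_i$, with at most $N$ bound vectors $a_i$, positive $\lambda_i$, and $\sum_i\lambda_i\le1$.

Divide this sum into packets of at most $\lfloor t/2\rfloor$ terms. For each packet $h$, the inequality $h\cdot x\ge0$ is a $t$-statement, and two-premise steps derive it term by term. Let $0=g_0,g_1,\dots,g_M$ be the partial sums obtained by adding up to $k-1$ packets at a time. Since $(k-1)\lfloor t/2\rfloor\ge kt/6\ge2N/2^j$, we can take $M=\lceil2^{j-1}\rceil$.

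For each world $w$, cut $[0,1]$ at the points $(1+g_r(w))/2$ with $0<r<M$, for both bound vectors $v$. This gives at most $2M-1\le2^j$ intervals. Assign them to different atomic events $C$ over the new basic events. Let $AKB$ state that $(C|w)$ is the length of the interval assigned to $C$. Clearly, $AKB$ is conservative.

Let $X_r$ be the disjunction of all $wC$ whose interval lies to the left of $(1+g_r(w))/2$. Under $AKB$, we have $Pr(X_r)=(1+g_r\cdot x)/2$. So $g_r\cdot x\ge0$ is expressed by $(X_r|\top)[1/2,1]$. Each of these formulas follows from its predecessor, if any, and at most $k-1$ packets. In the same way, the last step yields $v\cdot x\ge0$. Finally, we combine the two bounds. □

The proof of b) takes the rest of this section. We first choose events such that every short linear combination of them is nonzero in many worlds. We then reduce derivations to linear algebra. Finally, we count the independent numbers that the auxiliary events can store in each world.

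Assume $kt2^j\le N/3000$. Fix two worlds $d$ and $d'$, and let $V=W\setminus\{d,d'\}$, $m=N-2$, and $s=\lfloor m/200\rfloor$. Since $(k+1)(t+1)\le9kt/4$, we have
$$6\cdot2^j(k+1)(t+1)\le s.\tag{1}$$

**Lemma 5.2** *There are events $H_i\subseteq G_i\subseteq V$, $1\le i\le m$, such that for every set $I$ of at most $s$ indices, every nontrivial real linear combination of the vectors $1_{H_i},1_{G_i}$ with $i\in I$ is nonzero in more than $m/6$ worlds.*

**Proof.** We use the standard random construction of linear codes. Independently for all $w\in V$ and all $i$, put $w$ into $H_i$, $G_i\setminus H_i$, or $V\setminus G_i$, each with probability $1/3$.

If a nontrivial real combination vanishes on a set of worlds, then so does one with coprime integer coefficients, and thus a nontrivial combination modulo 2. It therefore suffices to consider combinations modulo 2. A fixed nontrivial one has the value 1 with probability at least $1/3$ in each world, independently. By Hoeffding's inequality [8], it has at most $m/6$ nonzero values with probability at most $e^{-m/18}$. The number of combinations is at most
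$$\binom ms4^s\le(4em/s)^s\le(800e)^{m/200}\le e^{m/25}.$$
The claim follows by the union bound. □

For a vector $p\in\mathbb R^V$ with positive entries, define
$$u_i=p(H_i)/p(G_i),\qquad a_i=1_{H_i}-u_i1_{G_i}\in\mathbb R^V,$$
where $p(G)=\sum_{w\in G}p_w$. By Lemma 5.2, we have $0<u_i<1$, and any $s$ of the $a_i$ are linearly independent. However, all $m$ of them are linearly dependent, since they are orthogonal to $p$. Number them so that some relation $\sum_i\lambda^*_ia_i=0$ has $\lambda^*_1\ne0$. Let $PKB_p$ consist of
$$(H_1\vee d\,|\,G_1\vee d)[u_1,u_1]\quad\text{and}\quad(H_i|G_i)[u_i,u_i]\ \text{ for }2\le i\le m.$$

Combining these equations with the coefficients $\lambda_i^*$ gives $\lambda^*_1(1-u_1)Pr(d)=0$. Every mixture of $p/p(V)$ and $1_{d'}$ is a model. Hence, $TKB\cup PKB_p$ is consistent, and the query $(d\,|\,d\vee d')$ has the tight answer $[0,0]$. We must find $p$ such that no upper bound below 1 is derivable.

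A *kernel* $\kappa$ assigns to each world $w$ a probability distribution $\kappa_w$ on the $2^j$ extended atomic events that imply $w$. For an extended event $E$, let $\kappa(E)$ be the vector with the entries $\kappa_w(E)$. For a tuple $\mathbf E=(E_1,\dots,E_t)$, let $U(\mathbf E)$ be the span of the constant vector $1$ and $\kappa(E_1),\dots,\kappa(E_t)$. We use the same notation for restrictions of these vectors to subsets of $W$.

For $\lambda\in\mathbb R^m$, let $g_\lambda=\sum_i\lambda_ia_i\in\mathbb R^V$. A *scheme* for $p$ and $\kappa$ is a finite sequence of vectors $\lambda\in\mathbb R^m$ such that:

- each $\lambda$ is a multiple of a unit vector or a sum of at most $k$ earlier vectors;
- each $g_\lambda$ lies in some $U(\mathbf E)$.

A scheme is *successful* iff its last vector satisfies $\lambda\ne0$ and $g_\lambda=0$.

**Lemma 5.3** *If a $(k,t,j)$-derivation from $PKB_p$ ends with $(d\,|\,d\vee d')[z_1,z_2]$, where $z_2<1$, then there is a successful scheme for $p$ and a kernel that depends only on $AKB$.*

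**Proof.** Let $\kappa_w$ be a model of $AKB$ that extends $1_w$. We work in $\mathbb R^{W'}$ with $W'=V\cup\{d\}$, and we put $p_d=0$. For a probability vector $x$ on $W'$, let $Pr_x=\sum_wx_w\kappa_w$. By convexity, $Pr_x$ is a model of $TKB\cup AKB$, and $Pr_x(E)=\kappa(E)\cdot x$. Extend $a_i$ to $\hat a_i$ by $\hat a_1(d)=1-u_1$ and $\hat a_i(d)=0$ for $i>1$. Then $Pr_x$ satisfies the $i$-th formula of $PKB_p$ iff $\hat a_i\cdot x=0$.

We assign a polyhedral cone $C_F$ to each line $F$ of the derivation. For the $i$-th formula of $PKB_p$, let $C_F=\mathbb R\hat a_i$. If $F$ has the events $\mathbf E$ and is inferred from $F_1,\dots,F_l$, let
$$\Sigma=\mathbb R_{\ge0}^{W'}+C_{F_1}+\dots+C_{F_l},\qquad C_F=U(\mathbf E)\cap\Sigma.$$

We claim that $Pr_x$ satisfies $F$ whenever $g\cdot x\ge0$ for all $g\in C_F$. This is clear for $F\in PKB_p$. For an inferred line, let $Q$ be the dual cone of $\Sigma$, and let $\pi$ be the orthogonal projection onto $U(\mathbf E)$. Within $U(\mathbf E)$, the polyhedral cones $\pi(Q)$ and $C_F$ are dual to each other. Hence, $\pi(x)=\pi(y)$ for some $y\in Q$. Since $y\ge0$ and $1\in U(\mathbf E)$, the vector $y$ is a probability vector. By induction, $Pr_y$ satisfies $F_1,\dots,F_l$, and thus $F$. As $Pr_x$ and $Pr_y$ agree on the events $\mathbf E$, the claim follows.

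By induction, $g\cdot p\ge0$ for all $g\in C_F$. Call $g$ *tight* iff $g\cdot p=0$. For an inferred line, write a tight $g\in C_F$ as $r+g_1+\dots+g_l$ with $r\ge0$ and $g_h\in C_{F_h}$. Then all $g_h$ are tight, and $r$ vanishes on $V$. Another induction now shows that for every tight $g\in C_F$, some scheme ends with a vector $\lambda$ such that
$$g=g_\lambda\ \text{ on }V\qquad\text{and}\qquad g(d)\ge\lambda_1(1-u_1).\tag{2}$$
Indeed, for a multiple of $\hat a_i$, we take the same multiple of the $i$-th unit vector. For an inferred line, we concatenate the schemes for $g_1,\dots,g_l$ and append the sum of their last vectors.

Let $F$ be the last line. For every $\eta\in(0,1)$, it is violated by $Pr_x$ with $x=(1-\eta)p/p(V)+\eta1_d$. So one of the finitely many generators $g$ of $C_F$ has $g\cdot x<0$ for arbitrarily small $\eta$. This $g$ is tight, and $g(d)<0$. The events of $F$ are $d$ and $d\vee d'$, so $g$ is constant on $V$. Being tight, it is zero on $V$. Now (2) gives $g_\lambda=0$ and $\lambda_1<0$. □

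The next lemma is the core of the proof. Counting algebraically independent numbers is a classical method in algebraic complexity (see [4]). We apply it to each world separately.

**Lemma 5.4** *If the entries of $p$ are algebraically independent over $\mathbb Q$, then no kernel admits a successful scheme.*

**Proof.** Fix a kernel and a scheme. For each $\lambda$ in the scheme, fix a representation
$$g_\lambda=\theta_0+\theta_1\kappa(E_1)+\dots+\theta_t\kappa(E_t).$$
For a multiple of the $i$-th unit vector, take $\lambda_i1_{H_i}-\lambda_iu_i1_{G_i}$.

Let $K\subseteq\mathbb R$ be the field generated by all entries of $p$, of $\kappa$, and of the vectors $\lambda$, together with all coefficients $\theta_h$. Extend the $p_w$ to a transcendence basis of $K$ over $\mathbb Q$, say of size $q$. In characteristic zero, derivations of a field extend uniquely to algebraic extensions [10, Chapter VIII]. So the partial derivatives with respect to this basis define a gradient $\nabla:K\to K^q$. It obeys the sum and product rules, it vanishes on $\mathbb Q$, and the $\nabla p_w$ are different unit vectors. In the rest of the proof, spans and dimensions are taken over $K$.

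The quotient rule gives
$$\nabla u_i=\frac1{p(G_i)}\sum_{w\in V}a_i(w)\,\nabla p_w.$$
Hence, any $s$ of the $\nabla u_i$ are linearly independent.

We use three kinds of subspaces of $K^q$:

- $\Omega_w$ is spanned by the gradients of the $2^j$ entries of $\kappa_w$. These entries sum to 1, so $\dim\Omega_w\le2^j-1$.
- $\Theta(\lambda)$ is spanned by $\nabla\theta_0,\dots,\nabla\theta_t$, so $\dim\Theta(\lambda)\le t+1$.
- $\Gamma(\lambda)$ is spanned by all $\nabla g_\lambda(w)$ with $w\in V$.

Differentiating the two expressions for $g_\lambda(w)$, we get
$$\nabla g_\lambda(w)\in\Theta(\lambda)+\Omega_w,\tag{3}$$
$$\nabla g_\lambda(w)=\sum_{i:\,\lambda_i\ne0}\bigl(1_{H_i}(w)\,\nabla\lambda_i-1_{G_i}(w)\,\nabla(\lambda_iu_i)\bigr).\tag{4}$$

Call $\lambda$ *short* iff it has at most $s$ nonzero entries. For short $\lambda$, equation (4) and Lemma 5.2 have two consequences.

(i) If $\lambda_i\ne0$, then $\nabla u_i\in\Gamma(\lambda)$. Indeed, the indicator vectors in (4) are linearly independent. So $\Gamma(\lambda)$ contains $\nabla\lambda_i$ and $\nabla(\lambda_iu_i)=u_i\nabla\lambda_i+\lambda_i\nabla u_i$.

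(ii) If a linear form $\varphi:K^q\to K$ does not vanish on $\Gamma(\lambda)$, then $\varphi(\nabla g_\lambda(w))\ne0$ for more than $m/6$ worlds $w$.

We now go through the scheme and build a growing subspace $Z$, starting from $Z=\{0\}$. We maintain the following invariant for all vectors $\lambda$ treated so far:
$$\lambda\text{ is short},\qquad\Gamma(\lambda)\subseteq Z+\Theta(\lambda).\tag{5}$$
Every enlargement of $Z$ will increase $\dim Z$ by at most $(k+1)(t+1)$, and it will increase
$$\Phi=\sum_{w\in V}\dim(Z\cap\Omega_w)$$
by more than $m/6$. Since $\Phi\le m(2^j-1)$, we then have at every stage
$$\dim Z\le6(2^j-1)(k+1)(t+1).\tag{6}$$

A multiple of a unit vector satisfies (5) by our choice of its representation. So let $\lambda=\lambda^1+\dots+\lambda^l$ with $l\le k$ earlier vectors, and put
$$Z'=Z+\Theta(\lambda^1)+\dots+\Theta(\lambda^l).$$
By (5), the space $Z'$ contains each $\Gamma(\lambda^h)$, and thus $\Gamma(\lambda)$. By (i), it contains $\nabla u_i$ whenever some $\lambda^h_i\ne0$. By (1) and (6), we have $\dim Z'<s$, so there are fewer than $s$ such indices $i$. Hence, $\lambda$ is short.

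If $\Gamma(\lambda)\subseteq Z+\Theta(\lambda)$, we leave $Z$ unchanged. Otherwise, we replace $Z$ by $Z''=Z'+\Theta(\lambda)$. This restores (5) and adds at most $(k+1)(t+1)$ dimensions.

It remains to check that $\Phi$ grows in this case. Choose a linear form $\varphi$ that vanishes on $Z+\Theta(\lambda)$, but not on $\Gamma(\lambda)$. By (ii), more than $m/6$ worlds $w$ have $\varphi(\nabla g_\lambda(w))\ne0$. For each of them, use (3) to write $\nabla g_\lambda(w)=\vartheta+\omega$ with $\vartheta\in\Theta(\lambda)$ and $\omega\in\Omega_w$. Then $\varphi(\omega)\ne0$, and thus $\omega\notin Z$. On the other hand, $\omega\in\Gamma(\lambda)+\Theta(\lambda)\subseteq Z''$. So $\dim(Z''\cap\Omega_w)>\dim(Z\cap\Omega_w)$, as required.

In particular, the last vector $\lambda$ is short. Since any $s$ of the $a_i$ are linearly independent, $g_\lambda=0$ implies $\lambda=0$. □

**Proof of Theorem 5.1 b).** The last two lemmas settle the claim for algebraically independent $p$. To obtain a rational $p$, we first bound the length of schemes.

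Fix $p$ and $\kappa$. For each of the finitely many tuples $\mathbf E$, let $\Lambda^0_{\mathbf E}=\{0\}$. Let $\Lambda^{r+1}_{\mathbf E}$ be the real span of all $\lambda$ with $g_\lambda\in U(\mathbf E)$ that are multiples of unit vectors or sums of at most $k$ vectors from $\bigcup_{\mathbf E'}\Lambda^r_{\mathbf E'}$. Every vector of every scheme lies in one of these subspaces of $\mathbb R^m$. They increase with $r$, and each round is determined by the previous one. So they are stationary after at most $mL$ rounds, where $L$ is the number of tuples.

Each member of $\Lambda^{r+1}_{\mathbf E}$ is a sum of at most $m$ of the stated generators. Since $k\ge2$, it therefore ends a scheme whose length is bounded in terms of $r$, $k$, and $m$. Thus, if a successful scheme exists, then there is one whose length is bounded independently of $p$ and $\kappa$.

Consequently, the existence of a kernel with a successful scheme is a first-order property of $p$ in the ordered field of real numbers. By quantifier elimination [17], it depends only on the signs of finitely many nonzero rational polynomials in $p$. None of them vanishes at an algebraically independent point. By Lemma 5.4, the property therefore fails on an open set of positive vectors, which contains a rational $p$. For this $p$, Lemma 5.3 excludes all upper bounds below 1. Soundness excludes all lower bounds above 0. □

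The same proof shows that auxiliary knowledge must depend on the problem in order to help by more than a constant factor.

**Corollary 5.5** *Let $k,t\ge2$ and $kt\le N/3000$. Fix any auxiliary knowledge-base, with any number of new basic events. Then the conclusion of Theorem 5.1 b) holds for the derivations with $k$ premises and $t$-statements that use this auxiliary knowledge-base.*

**Proof.** The kernel of Lemma 5.3 is now fixed. Replace $\mathbb Q$ by the field generated by its entries, both in Lemma 5.4 and in the quantifier elimination. Then all $\Omega_w$ are zero, so $Z$ is never enlarged, and $\dim Z'\le k(t+1)<s$. □

## 6 THE INFERENCE RULES WITH TWO PREMISES

The steps in Theorem 5.1 a) consult the whole auxiliary knowledge-base. With about $\log_2N$ auxiliary events, this is no longer necessary.

We let the auxiliary events describe an independent die, whose faces turn multiples of probabilities into probabilities. Such devices are familiar from [2]. Related ideas in comparative probability are the cancellation conditions of Scott [16] and the rule with a new propositional letter of Burgess [3].

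We write $(C|G)[\alpha]$ for $(C|G)[\alpha,\alpha]$, and we omit the coefficient 1 in comparisons. In the following rules, events that are joined by $\vee$ or compared by $\succeq$ must be disjoint.

- SUM: $(C|G)[\alpha],\ (C'|G)[\beta]\ \vdash\ (C\vee C'|G)[\alpha+\beta]$, if $\alpha+\beta\le1$.
- CASES: $(C|G)[\alpha],\ (C|G')[\alpha]\ \vdash\ (C|G\vee G')[\alpha]$.
- ORDER: $(C|G)[\alpha],\ (C'|G)[\beta]\ \vdash\ GC\succeq GC'$, if $\alpha\ge\beta$.
- SCALING: given $(C|A)[\alpha]$, replace one side $\alpha A$ of a comparison by $AC$, or conversely.
- ADDITION: $X\succeq Y,\ X'\succeq Y'\ \vdash\ X\vee X'\succeq Y\vee Y'$.
- CANCELLATION: $Y\vee X'\succeq X\vee Y',\ X\succeq Y\ \vdash\ X'\succeq Y'$.

We may also split a formula into its two comparisons, join them again, and state the tautologies $(\bot|G)[0]$, $(C|\bot)[\alpha]$, and $\bot\succeq\bot$. All these rules are clearly sound.

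**Theorem 6.1** *For every $KB$ with $N$ worlds and every query, there is an auxiliary knowledge-base $AKB$ with $\lceil\log_2(4N+5)\rceil$ new basic events such that these rules derive the tight answer from $PKB\cup AKB$ in $O(N^2)$ steps.*

**Proof.** Let $\alpha_0A_0\succeq\beta_0B_0$ be one of the two comparisons of the tight answer. By Lemma 2.1, there are $r\le N$ suitably scaled comparisons $\alpha_iA_i\succeq\beta_iB_i$ of $PKB$ with
$$\alpha_01_{A_0}+\sum_{i=1}^r\beta_i1_{B_i}\ \ge\ \beta_01_{B_0}+\sum_{i=1}^r\alpha_i1_{A_i}.\tag{7}$$
After multiplying by a common factor, we may assume $\sum_{i=0}^r(\alpha_i+\beta_i)\le1/2$.

Choose different atomic events $C_0,C'_0,\dots,C_r,C'_r$ over the new basic events, and call them faces. For all $i$ and all worlds $w$, put $(C_i|w)[\alpha_i]$ and $(C'_i|w)[\beta_i]$ into $AKB$. Treat the other comparison of the tight answer in the same way, with further faces. Altogether, we use at most $4N+4$ faces, of total probability at most 1. One more face takes the remainder. Hence, $AKB$ is conservative.

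CASES yields $(C_i|A_i)[\alpha_i]$ and $(C'_i|B_i)[\beta_i]$ for $0\le i\le r$. SCALING then yields $A_iC_i\succeq B_iC'_i$ for $1\le i\le r$. The faces are disjoint, so ADDITION gives $X\succeq Y$, where
$$X=\bigvee_{i=1}^rA_iC_i,\qquad Y=\bigvee_{i=1}^rB_iC'_i.$$

Within a world $w$, the events $Y\vee A_0C_0$ and $X\vee B_0C'_0$ are unions of faces. Their conditional probabilities are the two sides of (7) at $w$, and SUM derives them. Applying ORDER in each world and ADDITION over all worlds, we get
$$Y\vee A_0C_0\succeq X\vee B_0C'_0.$$
CANCELLATION gives $A_0C_0\succeq B_0C'_0$, and two applications of SCALING give $\alpha_0A_0\succeq\beta_0B_0$. We have used $O(N)$ steps for each face and for each world. □

These derivations are $(2,2,j)$-derivations. By Theorem 5.1 b), their global completeness requires $j>\log_2N-14$.

## 7 DISCUSSION

Table 1 shows our results for $n\ge2$ basic events without taxonomic knowledge. In general, $2^n$ is replaced by $N$. Thus, for knowledge over propositional events, a taxonomy helps exactly by removing worlds.

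Table 1: Resources for Global Completeness

| Provisional results | Auxiliary events | Premises |
|---|---|---|
| probabilistic formulas | none | $2^n-1$ |
| $t$-statements | $j$ | $\Theta(1+2^{n-j}/t)$ |
| probabilistic formulas | $n\pm O(1)$ | $2$ |

For a satisfiable knowledge-base, each tightest bound follows in a single step from $N-1$ of the given formulas. By Theorem 4.1, iterating plain rules does not save even one of these premises in the worst case. Theorem 6.1 shows that two-premise explanations nevertheless always exist in an enlarged language. It does not give a faster algorithm, since its auxiliary knowledge is read off a solution of the linear program.

The lower bounds have the following limits. They concern the worst case over all probabilistic knowledge-bases, and so they leave room for special classes as in [6] and [13]. The knowledge-bases of Theorem 5.1 b) use propositional events. They also use point probabilities and a query whose conditioning event may have arbitrarily small probability. So the theorem makes no claim about deduction that may slightly change the given numbers. Finally, our derivations have no temporary assumptions, and case distinctions are covered only as far as they fit into a $t$-statement.

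## 8 SUMMARY AND CONCLUSIONS

We determined the resources for globally complete deduction over propositional events under any taxonomic knowledge with $N\ge3$ worlds. Rules on probabilistic formulas need exactly $N-1$ premises. For $k\ge2$ premises, statements about $t\ge2$ events, and $j$ auxiliary events with freely available conservative knowledge, the threshold is $kt2^j=\Theta(N)$. We also gave a fixed system of two-premise rules that is complete with a nearly optimal number of tailored auxiliary events.

The conflict between probability and modular deduction that was suspected in [11] thus has a precise size. Short statements and small rules can be globally complete, but only if each world may be refined into a number of cases that is proportional to the number of all worlds.
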